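# The Lifetime of Anonymity in a Multiple Input-Multiple Output Mix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mix connects $K$ input links to $K$ output links through a secret permutation, and a passive eavesdropper records all packet timings. We determine how long the permutation can be kept secret. The flows are independent Bernoulli processes with a common fixed rate $\lambda$, no dummy packets are sent, each packet has a deadline of $T$ slots, and $K\to\infty$ with $T\ge(\ln K)^5$. If no packet may be dropped, the maximum anonymity decreases linearly with time, to first order, and vanishes at
$$t^*=\frac{\lambda T^2\ln K}{2\pi^2(1-\lambda)}.$$
We give an explicit Mix strategy and an explicit attack that are both asymptotically optimal, and we show that the fraction of exposed flows rises from 0 to 1 around $t^*$ along a Gaussian curve. The attack does not need to know the strategy of the Mix. If drops are allowed, we find the first-order tradeoff between anonymity and throughput for all session lengths $t$ such that $t/T^2$ exceeds every power of $\ln K$.

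## I. Introduction

Encryption hides the content of a packet but not the time at which it is sent. An eavesdropper who watches both ends of a system such as Tor [1] can compare the timings of incoming and outgoing flows and learn who is talking to whom. Such attacks work well in practice [2].

The standard defense is the *Mix* of Chaum [3], a relay that holds packets back in order to disturb their timings. Proposed designs release packets in batches or give each packet an independent random delay [4], [5]. If the delay is bounded and nothing is lost or added, however, the packet count of every output must follow that of its source. A long flow therefore reveals its route eventually.

Much of the theory concerns single packets. The entropy of a packet's source has been studied under delay and memory constraints [6], [7], [8], and necessary tradeoffs between latency and cover traffic are given in [9]. For entire flows, Ghaderi and Srikant [7] treated a Mix with two inputs and two outputs that is observed forever. They obtained perfect anonymity by dropping packets and left the multiple input-multiple output Mix open. Dependent link padding [10], [11] instead uses dummy packets to make all outputs identical, at a rate shown in [10] to be logarithmic in the number of Poisson flows. Finite observation times have been analyzed for particular families of Mixes [12], [13], and Aktaş and Soljanin [14] argue that the time to de-anonymization is the relevant measure. This leads to our question: for how long can the best possible Mix hide $K$ flows, and what does it cost to hide them for longer?

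The closest results come from two other areas. In stepping-stone detection [15], [16], counting tests reject an unrelated flow with an error that decays exponentially on the time scale $T^2$. This suggests the order $T^2\ln K$. Those tests assume that the unrelated flow is independent of the output, which fails when a Mix coordinates its flows, and they do not locate the threshold for the best Mix. In database matching [17], rows can be matched once their mutual information exceeds the logarithm of their number. There the distortion is a given random channel, whereas here it is chosen by an opponent who sees every flow.

We answer the question for equal-rate Bernoulli flows without dummy packets, when $K\to\infty$ and $T\ge(\ln K)^5$. The optimization is over all causal strategies and all passive attacks. Three ingredients are borrowed. Our delay rule adapts the battery policy of Li, Khisti and Mahajan [18], with a packet's delay in the role of the battery charge. Its squared-sine distribution is the classical minimizer of Fisher information on an interval [19]. To handle a Mix that coordinates its flows, we use list decoding [20].

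Section II treats the lossless Mix and finds its lifetime $t^*$ together with the shape of the transition. Section III allows drops and finds the throughput needed for much longer sessions. Section IV concludes the paper.

## II. Lossless Multiple Input-Multiple Output Mix

Consider a Mix with $K$ inputs and $K$ outputs, each with a capacity of one packet per slot. Arrivals on the inputs are independent Bernoulli processes with rate $\lambda\in(0,1)$. Output $j$ carries the flow of input $\Pi(j)$, where $\Pi$ is a uniformly random permutation independent of the arrivals.

The Mix starts empty and sends no dummy packets. A *strategy* $\psi$ chooses the transmissions in each slot using $\Pi$, private randomness, and the arrivals on all links up to and including that slot. A packet that arrives in slot $s$ must be sent or dropped by the end of slot $s+T$. In this section strategies are *lossless*, meaning that they never drop a packet.

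Let $A_i(s)$ count the arrivals on input $i$, and $D_j(s)$ the departures on output $j$, in slots $1,\dots,s$. Every lossless strategy satisfies
$$A_{\Pi(j)}(s-T)\le D_j(s)\le A_{\Pi(j)}(s).\tag{1}$$
The eavesdropper (Eve) observes $O_t=(A_i(s),D_j(s))_{i,j\le K,\ s\le t}$. An *attack* $\phi$ maps $O_t$ to a guess $\phi_j$ of the source of each output $j$.

**Definition 1.** The *anonymity* of $\psi$ and its *exposure* to $\phi$ at time $t$ are
$$\mathcal A^\psi(t)=\frac1K H(\Pi\mid O_t),\qquad P^{\psi,\phi}(t)=\frac1K\sum_{j=1}^K\Pr\big(\phi_j=\Pi(j)\big).$$

Entropy is measured in nats, so perfect anonymity is $(\ln K!)/K\sim\ln K$. Put
$$\ell=\ln K,\qquad \sigma^2=\lambda(1-\lambda),\qquad R=\frac{2\pi^2\sigma^2}{(\lambda T)^2},\qquad t^*=\frac{\ell}{R}.$$
All limits are taken as $K\to\infty$ with $\lambda$ fixed and $T\ge\ell^5$. Strategies and attacks may depend on $K,T,\lambda$ and $t$. The standard normal distribution function is denoted by $\Phi$.

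We use the martingale central limit theorem in the following form [21, Cor. 3.1 and subsequent remarks]. If, in each row of a martingale difference array, the conditional variances sum to $1+o_P(1)$ and the absolute third moments sum to $o(1)$, then the row sums converge in distribution to $N(0,1)$.

### A. The Optimal Mix Strategy and the Optimal Attack

Let $p(i)=\lambda(1-\lambda)^{i-1}$, $i\ge1$, be the distribution of the gaps between arrivals. With $L=T+2$, define
$$\theta(s)=\frac2L\sin^2\frac{\pi(s+1)}{L}\quad\text{for }-1\le s\le T+1,$$
and $\theta(s)=0$ otherwise. On the integers, $\theta$ is a probability distribution with support $\{0,\dots,T\}$. Let $\xi(w)=\sum_i p(i)\theta(w+i)$.

*Mix strategy $\psi^*$:* Treat the flows independently. Let a flow have arrival slots $a_1<a_2<\cdots$ and gaps $\tau_k=a_k-a_{k-1}$, where $a_0=0$. Draw $S_0\sim\theta$. When packet $k$ arrives, set $W_k=S_{k-1}-\tau_k$ and draw $\tau_k'$ according to
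$$\Pr(\tau'_k=i\mid W_k)=\frac{p(i)\,\theta(W_k+i)}{\xi(W_k)}.\tag{2}$$
Give the packet the delay $S_k=W_k+\tau'_k$.

Every delay lies in $\{0,\dots,T\}$. The slots $d_k=a_k+S_k$ satisfy $d_k-d_{k-1}=\tau'_k\ge1$, so the strategy respects the link capacity and the order of the packets.

The attack gives each input a score based on the first $t_1=\Theta(T^2\ell)$ slots. Set
$$\eta=\frac1\ell,\quad \gamma=\ell^{-1/5},\quad M=(1+2\eta)\lambda T,\quad m=\Big\lceil \frac{T^2}{\ell^{10}}\Big\rceil,\quad B=\Big\lfloor\frac{t_1}m\Big\rfloor,\quad v=\frac{m\sigma^2}{M^2}.$$
Then
$$v=\Theta(\ell^{-10}),\qquad B=\Theta(\ell^{11}),\qquad 2\pi^2Bv=Rt_1+O(1).\tag{3}$$
Fix a smooth function $\chi$ that equals 0 on $[0,\frac14]$ and 1 on $[\frac12,\infty)$. Let
$$g(y)=2\pi\tan(\pi y)\,\chi(\ell|\cos\pi y|),$$
with $g=0$ at the poles of the tangent. The function $g$ is smooth and has period 1. It satisfies $|g|=O(\ell)$, $|g'|=O(\ell^2)$, $|g''|=O(\ell^3)$, and
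$$g'(y)=2\pi^2+\tfrac12g(y)^2\qquad\text{for }|y|\le\tfrac12-\tfrac\eta4.\tag{4}$$

For an input $i$ and an output $j$, define the normalized arrivals and backlog by
$$X_k=\frac{A_i(km)-A_i((k-1)m)-\lambda m}{M},\qquad Y_k=\frac{A_i(km)-D_j(km)-\lambda T/2}{M}.$$
With $G_k=g(Y_{k-1}+X_k)$, the score is
$$Z(\beta)=\sum_{k=1}^B\Big(\beta G_kX_k-\tfrac12\beta^2vG_k^2\Big).$$
The *list* $\mathcal L_j(z)$ consists of the inputs for which $\max_{k\le B}|X_k|\le1$ and $Z(\beta)\ge z$ for some $\beta\in\{1-\gamma,1,1+\gamma\}$.

*Attack $\phi^*$:* Take $t_1=t-\lceil\ell^{1/4}\rceil T^2$. For each output $j$, guess the first input $i\in\mathcal L_j(\ell)$ such that $0\le A_i(s)-D_j(s)\le T$ for all $s\le t$. If there is none, guess input 1.

Identity (4) is the reason for using the tangent. It gives the score $Z(1)$ of the true source the same drift wherever the Mix places the backlog.

**Theorem 1.** *Let $\lambda\in(0,1)$ be fixed, and let $K\to\infty$ with $T\ge(\ln K)^5$. Let $\psi$ range over the lossless strategies and $\phi$ over all attacks.*

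*(a) If $t/t^*\to\alpha\in(0,\infty)$, then*
$$\lim\frac{\sup_\psi\mathcal A^\psi(t)}{\ln K}=\lim\frac{\mathcal A^{\psi^*}(t)}{\ln K}=\max\{1-\alpha,0\}.$$

*(b) If $t=t^*\big(1+(x+o(1))\sqrt{2/\ln K}\big)$ for a fixed real $x$, then*
$$\lim\ \sup_\phi P^{\psi^*,\phi}(t)=\lim\ \inf_\psi P^{\psi,\phi^*}(t)=\Phi(x).$$

We first bound what any attack can do against $\psi^*$, and then what any strategy can do against $\phi^*$.

### B. Performance of the Mix Strategy

Let $t=\Theta(T^2\ell)$, $n=\lceil\lambda t\rceil+T^2$ and $r=Rn/\lambda=Rt+O(1)$. By (2), the conditional probability of $d=(d_0,\dots,d_n)$ given the arrivals is, on its support, $Q(d)e^{\iota}$, where
$$Q(d)=\theta(d_0)\prod_{k=1}^np(d_k-d_{k-1}),\qquad \iota=\sum_{k=1}^n\ln\frac{\theta(S_k)}{\xi(W_k)}.\tag{5}$$
Here $Q$ is a probability distribution that does not depend on the arrivals.

**Lemma 1.** *The variable $(\iota-r)/\sqrt{2r}$ converges in distribution to $N(0,1)$.*

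The proof is in the Appendix. Given a level $z$, call flow $i$ *quiet* if $A_i(t)\le n$ and its value of $\iota$ is at most $z$. By Chebyshev's inequality, $\Pr(A_i(t)>n)\le t/T^4\to0$. The next lemma shows that quiet flows stay hidden even when Eve decodes all outputs jointly.

**Lemma 2.** *Let $\mathcal S(O_t)$ be a set of at most $e^b$ maps from outputs to inputs. Under $\psi^*$, the probability that some map in $\mathcal S(O_t)$ is correct on the outputs of at least $k$ quiet flows is at most*
$$\binom Kk\frac{e^{b+zk}}{k!}.$$

*Proof.* Fix a set $I$ of $k$ inputs. Let $E$ be the event that some map in $\mathcal S(O_t)$ is correct on all outputs of the flows in $I$. Consider a second experiment in which the vectors $d$ of these flows are drawn from $Q$, independently of each other and of everything else.

The output of a quiet flow up to time $t$ is determined by its vector $d$. Hence, by (5), the probability that $E$ occurs and all flows in $I$ are quiet is at most $e^{zk}$ times the probability of $E$ in the second experiment.

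In that experiment, condition on $O_t$ and on the output links assigned to the flows outside $I$. All $k!$ assignments of the remaining outputs to $I$ are then equally likely, so $E$ has probability at most $e^b/k!$. Summing over $I$ proves the lemma. ∎

*Proof of the upper bound in Theorem 1(b).* Take $z=\ell-\ell^{1/4}$, $b=0$ and $k=\lceil K\exp(2-\ell^{1/4}/2)\rceil$. Let $\mathcal S$ consist of the guess of an arbitrary attack. The bound in Lemma 2 is at most $(e^{2+z}K/k^2)^k\le e^{-2k}$. Therefore
$$P^{\psi^*,\phi}(t)\le\Pr(\text{flow 1 is not quiet})+k/K+e^{-2k}.$$
Since $(r-z)/\sqrt{2r}\to x$, the right side tends to $\Phi(x)$ by Lemma 1. ∎

*Proof of the lower bound in Theorem 1(a).* We may assume $\alpha<1$. Fix $\delta\in(0,1)$, and take $z=r+\ell^{3/4}$ and $k=\lceil(1-\delta)K\rceil$. By Lemma 1 and Markov's inequality, at least $k$ flows are quiet with probability $1-o(1)$. Put
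$$b=\ln k!-zk-K=(1+o(1))(1-\delta)(1-\alpha)K\ell.$$
Let $\mathcal S$ be the set of permutations with posterior probability at least $e^{-b}$. Lemma 2 gives $\Pr(\Pi\in\mathcal S)\le(2/e)^K+o(1)$. Hence $H(\Pi\mid O_t)\ge(1-o(1))b$. Now let $\delta\to0$. ∎

### C. Performance of the Attack

The Mix may shape an output so that it resembles many inputs. We therefore bound the size of the list for all possible outputs at once.

**Lemma 3.** *For any deterministic level $z$, with probability $1-o(1)$ the arrivals are such that*
$$|\mathcal L_j(z)|\le\ell^{15}(1+Ke^{-z})$$
*for every sequence $D_j$.*

*Proof.* We can write $G_k=g(X_1+\dots+X_k+u_k)$, where $u_k\in\mathbb R/\mathbb Z$ depends only on $D_j$. Denote the score by $Z(\beta,u)$. Suppose all $|X_k|\le1$, and move each $u_k$ by at most $\delta=\ell^{-14}$. The score changes by $O(B\delta(\ell^2+v\ell^3))=o(1)$, hence by at most 1 for large $K$.

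Fix $u$ and $\beta$. Let $\omega$ be an independent uniform point of $\mathbb R/\mathbb Z$, and add it to every $u_k$. The variable $\Omega=\omega+X_1+\dots+X_B$ modulo 1 is uniform and independent of $(X_1,\dots,X_B)$, and now
$$G_k=g(\Omega-X_B-\dots-X_{k+1}+u_k).$$
Thus $G_k$ is a function of $\Omega$ and the *later* increments.

The logarithmic moment generating function of a Bernoulli variable has a bounded third derivative, so
$$\ln Ee^{aX_k}\le \tfrac12va^2+O(m|a|^3/T^3).$$
Integrating out $X_1,X_2,\dots,X_B$ in this order gives
$$\int_0^1Ee^{Z(\beta,u+\omega)}\,d\omega\le e^{O(t_1\ell^3/T^3)}=e^{O(\ell^4/T)}\le2.$$

Say that an input *passes at $u$* if all $|X_k|\le 1$ and $Z(\beta,u)\ge z-1$ for one of the three values of $\beta$. In that case $Z(\beta,u+\omega)\ge z-2$ for $0\le\omega\le\delta$. By Markov's inequality, an input passes with probability at most $6e^{2-z}/\delta$.

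For fixed $u$, the number of inputs that pass is therefore binomial with mean $\mu\le6e^2\ell^{14}Ke^{-z}$. It reaches $N=\ell^{15}(1+Ke^{-z})$ with probability at most $(e\mu/N)^N\le e^{-\ell^{15}}$.

Finally, take a union bound over a grid of mesh at most $\delta$ in $(\mathbb R/\mathbb Z)^B$, with $\exp(O(\ell^{11}\ln\ell))$ points. For any $D_j$, every member of $\mathcal L_j(z)$ passes at the nearest grid point. ∎

**Lemma 4.** *Let $r=Rt_1$. For any sequence of lossless strategies and outputs $j$, and any fixed real $y$,*
$$\liminf\Pr\Big(\Pi(j)\in\mathcal L_j\big(r-y\sqrt{2r}\big)\Big)\ge\Phi(y).$$

*Proof.* Condition on $\Pi$ and take $i=\Pi(j)$. Let $\mathcal F_k$ be generated by the randomness of the Mix and all arrivals up to slot $km$. By causality, $Y_{k-1}$ is $\mathcal F_{k-1}$-measurable. The variable $X_k$ is independent of $\mathcal F_{k-1}$ and has mean 0, variance $v$ and fourth moment $O(v^2)$. In particular, $\max_{k\le B}|X_k|\le1$ except with probability $O(Bv^2)=o(1)$.

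By (1) and Hoeffding's inequality, the backlog at all the sampling times lies in $[0,(1+\eta/2)\lambda T]$, except with probability at most $Be^{-\eta^2\lambda^2T/2}=o(1)$. Then all $|Y_k|\le\frac12-\frac\eta4$, so (4) applies to them.

*Expansion of the score.* Let $c_k=g(Y_{k-1})$ for $k\le B$ and $c_k=1$ for $k>B$. Define
$$N_k=\sum_{l\le k}c_lX_l,\qquad V_k=v\sum_{l\le k}c_l^2.$$
Taylor's formula gives
$$\sum_{k\le B}G_kX_k=N_B+v\sum_{k\le B}g'(Y_{k-1})+o_P(1),\qquad v\sum_{k\le B}G_k^2=V_B+o_P(1).$$
Indeed, both Taylor remainders have expected absolute value $O(\ell^3Bv^{3/2})=O(1/\ell)$. The martingale $\sum g'(Y_{k-1})(X_k^2-v)$ has variance $O(\ell^4Bv^2)=o(1)$. Using (3) and (4), we obtain
$$Z(\beta)=\beta(N_B+r)+\tfrac12\beta(1-\beta)V_B+O_P(1).\tag{6}$$

*Control of the martingale.* The sequence $V_k$ is predictable, and its increments are $O(v\ell^2)=o(1)$. Let $\kappa$ be the first index with $V_\kappa\ge2r$; it is at most $B+\lceil 2r/v\rceil$. The conditional absolute third moments up to $\kappa$ sum to $O(\ell\sqrt v\,V_\kappa)=o(1)$. Hence $N_\kappa/\sqrt{2r}$ converges in distribution to $N(0,1)$.

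For $a<b$, the martingale $\sum_l\mathbf 1\{a\le V_l\le b\}c_lX_l$ has variance at most $b-a+1$. Doob's inequality then gives two facts.

1. On the event $|V_B-2r|\le6\gamma r$, we have $N_B-N_\kappa=O_P(\sqrt{\gamma r})=o_P(\sqrt r)$.
2. With probability $1-o(1)$, we have $|N_B|\le\ell^{-9/20}(r+V_B)$.

For the second fact, the probability that $|N_k|>\ell^{-9/20}2^{h-1}r$ at some $k$ with $V_k\le2^hr$ is $O(2^{-h}\ell^{-1/10})$. Sum this over the integers $h\ge0$.

*Choice of $\beta$.* Write $V_B=2r(1+w)$. If $|w|\le3\gamma$, then (6) and the first fact give
$$Z(1)=r+N_\kappa+o_P(\sqrt r).$$
If $|w|>3\gamma$, take $\beta=1-\gamma\,\mathrm{sgn}(w)$. For large $K$, (6) gives
$$Z(\beta)=\beta N_B+r(1-\gamma^2+\beta\gamma|w|)+O_P(1)\ \ge\ \beta N_B+r+\tfrac12\gamma|w|r+O_P(1).$$
Since $\ell^{-9/20}=o(\gamma^2)$, the second fact shows that $|N_B|=o(\gamma|w|r)$. So in this case, outside an event of vanishing probability, $Z(\beta)\ge r+\gamma^2r+O_P(1)$.

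Combining the two cases,
$$\max_\beta Z(\beta)\ge r+\min\{N_\kappa,\gamma^2r\}-o_P(\sqrt r).$$
The lemma follows because $\gamma^2r/\sqrt r\to\infty$. ∎

Since the sequence in Lemma 4 is arbitrary, its conclusion holds uniformly in the strategy and the output.

*Proof of the lower bound in Theorem 1(b).* We have $Rt_1=\ell+(x+o(1))\sqrt{2\ell}$. By Lemmas 3 and 4, with probability at least $\Phi(x)-o(1)$ the list $\mathcal L_j(\ell)$ contains $\Pi(j)$ and has at most $2\ell^{15}$ members.

The true source passes the backlog test of $\phi^*$, by (1). If another member $i$ also passes, then $|A_i-A_{\Pi(j)}|\le T$ throughout. This difference must then change by at most $2T$ on each of the last $\lceil\ell^{1/4}\rceil$ intervals of $T^2$ slots.

Given $\Pi$ and the history up to $t_1$, these changes are independent. By the central limit theorem, each exceeds $2T$ in absolute value with probability at least a constant $c>0$. So some false member passes with probability at most $2\ell^{15}(1-c)^{\ell^{1/4}}\to0$. Thus
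$$\Phi(x)-o(1)\le\inf_\psi P^{\psi,\phi^*}\le P^{\psi^*,\phi^*}\le\sup_\phi P^{\psi^*,\phi}\le\Phi(x)+o(1).\qquad∎$$

*Proof of the upper bound in Theorem 1(a).* Form the lists with $t_1=t$ and $z=Rt-\ell^{3/4}$. With probability $1-o(1)$, the list of output $j$ contains $\Pi(j)$ and satisfies the bound of Lemma 3. Therefore
$$H(\Pi(j)\mid O_t)\le\ln2+\ln\big(\ell^{15}(1+Ke^{-z})\big)+o(\ell)=\big(\max\{1-\alpha,0\}+o(1)\big)\ell.$$
Summing over $j$ completes the proof of Theorem 1. ∎

**Remark 1.** Any lossless network of Mixes with end-to-end deadline $T$ acts as one strategy $\psi$. So $\phi^*$ succeeds against such a network while watching only its entry and exit links. Since $\psi^*$ treats the flows separately, coordinating them improves neither limit in Theorem 1.

**Remark 2.** Independent delays hide flows for only $O(T\ln K)$ slots, which is shorter than $t^*$ by a factor of order $T$. Suppose each packet receives an independent delay of at most $T$, from a known distribution that may depend on its arrival slot. We ignore the output capacity here, so timed batching is included.

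Take windows of $bT$ slots separated by $T$ slots. In each window the centered input count has variance $b\sigma^2T$, and it differs from the centered output count by a variable of variance at most $T/2$. For a large constant $b$ and large $T$, the two signs agree with probability at least $0.9$. For a false input they agree with probability at most $0.6$. The windows are independent, so by Hoeffding's inequality $O(\ln K)$ windows classify all $K^2$ pairs correctly with probability $1-o(1)$.

## III. Multiple Input-Multiple Output Mix with Packet Drops

To hide a longer session without dummy packets, the Mix must give up throughput, as in [7]. Define the *loss* of a strategy as the expected number of packets dropped in the first $t$ slots, divided by $K\lambda t$. Put
$$u=\frac t{T^2},\qquad \Lambda=\min\{\ln u,\ \ln K\},\qquad \varepsilon^*=\frac{(1-\lambda)\Lambda}{2\lambda T}.$$

*Paced strategy with rate $\rho<\lambda$:* A phase that begins after slot $b$ has the transmission slots $e_k=b+T+\lceil k/\rho\rceil$, $k\ge1$. The first phase has $b=0$. In each transmission slot, every flow sends its oldest waiting packet. Packets are dropped when their deadlines expire. A flow *starves* if it has no packet in a transmission slot, and the response depends on $t$.

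- If $t<KT^2$, that flow leaves the schedule and from then on forwards its packets on arrival.
- If $t\ge KT^2$, no flow transmits in that slot, and a new phase begins after it.

**Theorem 2.** *Let $\lambda\in(0,1)$ be fixed, and let $K\to\infty$ with $T\ge(\ln K)^5$ and $\ln(t/T^2)/\ln\ln K\to\infty$. For every fixed $\alpha>0$,*
$$\frac1{\ln K}\sup\big\{\mathcal A^\psi(t):\ \psi\text{ has loss at most }\alpha\varepsilon^*\big\}\longrightarrow\min\{\alpha,1\}.$$
*If moreover $t\ge KT^2$, the least loss that permits perfect anonymity is $(1+o(1))\frac{(1-\lambda)\ln K}{2\lambda T}$.*

The proof rests on two lemmas, both under the assumptions of the theorem. Constants may now depend on the fixed parameters $\delta$, $\gamma$ and $a$. Note that $\varepsilon^*\to0$, $\ 2\varepsilon^*\lambda^2T/\sigma^2=\Lambda$, and $\varepsilon^*\lambda t=\Theta(\Lambda uT)$.

**Lemma 5.** *Fix $\delta>0$, and let $\varepsilon=(1+\delta)\varepsilon^*$ and $\rho=(1-\varepsilon)\lambda$. Under the paced strategy, the expected number of times that a given flow starves by slot $t$ is $o(ue^{-\Lambda})$.*

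*Proof.* Let $A(s)$ count the arrivals of the flow, and put $\Gamma(s)=\rho s-A(s)$ and $h=\rho T$. We first show that starvation at $e_k$ forces $\Gamma$ to rise by at least $h$ within the current phase.

Call an index $l$ *fresh* if no packet that arrived in slot $e_l-T$ or later was sent before $e_l$. The index 1 is fresh. Let $l\le k$ be the largest fresh index.

Suppose that a packet arriving in a slot $a\ge e_l-T$ was dropped before $e_k$. Let $l'$ be the first index with $e_{l'}>a+T$, so that $l<l'\le k$. Since the oldest packet is always served, every packet sent before $e_{l'}$ arrived before $a$. Thus $l'$ is fresh, a contradiction.

All arrivals in $[e_l-T,e_k]$ were therefore sent in the slots $e_l,\dots,e_{k-1}$. Their number is at most $k-l\le\rho(e_k-e_l+1)$. It follows that
$$\Gamma(e_k)-\Gamma(e_l-T-1)\ge h.$$

Fix a small $\gamma>0$ and divide time into consecutive trials. A trial ends in *failure* when $\Gamma$ has fallen by at least $\gamma h$ from its value at the start of the trial. It ends in *success* when $\Gamma$ has risen by at least $(1-\gamma)h$ from that value. Failures only lower the starting value, so any interval over which $\Gamma$ rises by $h$ contains a success. Phases are disjoint, so it suffices to bound the number $N$ of successes by slot $t$.

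Let $\vartheta=2(1-\gamma)\varepsilon\lambda/\sigma^2$. For large $K$,
$$\ln Ee^{\vartheta\Gamma(1)}=-\vartheta\varepsilon\lambda+\tfrac12\vartheta^2\sigma^2+O(\vartheta^3)\le0,$$
so $e^{\vartheta\Gamma}$ is a supermartingale. If $\gamma$ is small enough, each trial succeeds with conditional probability at most
$$q=e^{-\vartheta(1-\gamma)h}\le e^{-(1+\delta/2)\Lambda}.$$
Let $F$ be the number of failures by slot $t$. Then $EN\le q(EN+EF+1)$. Also $\Gamma(t)\le h(N+1)-\gamma hF$ and $E\Gamma(t)=-\varepsilon\lambda t$. Eliminating $EF$ gives
$$EN=O\big(q(1+\varepsilon t/T)\big)=O(q\Lambda u)=o(ue^{-\Lambda}).\qquad∎$$

Say that an input *can feed* a departure sequence $D$ if $D$ can be obtained from it, up to slot $t$, by dropping packets and delaying the rest by at most $T$.

**Lemma 6.** *Fix $\delta>0$ and $0<a\le1-\delta$. With probability $1-o(1)$, every sequence $D$ with $D(t)\ge(1-a\varepsilon^*)\lambda t$ can be fed by at most $e^{(a+\delta)\Lambda}$ inputs.*

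*Proof.* Let $\varepsilon=a\varepsilon^*$ and $\nu=\lceil e^{(a+\delta)\Lambda}\rceil$. Partition the $t$ slots into $n=\lceil\varepsilon t/T\rceil=\Theta(\Lambda u)$ blocks of lengths $m_k=(1+o(1))T/\varepsilon$.

Write the number of arrivals on input $i$ in block $k$ and the $T$ preceding slots as $\lambda(m_k+T)+\lambda T\,\Xi_{i,k}$. For the first block we add $T$ fictitious Bernoulli slots, which can only increase the count. Then $\Xi_{i,k}$ has mean 0 and variance $(2+o(1))/(a\Lambda)$.

Choose $\gamma\in(0,1)$ with $(2+\gamma)^2a/4<a+\delta/2$. A deviation of order $T$ is $o(m_k)$ and much larger than $\sqrt{m_k}$. The moderate deviation estimate for the binomial distribution therefore gives
$$\Pr(\Xi_{i,k}\le-2-\gamma)=e^{-(1+o(1))(2+\gamma)^2a\Lambda/4}\ \ge\ p_0:=e^{-(a+\delta/2)\Lambda}.$$

Suppose each input in a fixed set $I$ of size $\nu$ can feed such a sequence $D$. Then
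$$\lambda t-\lambda Tn\le D(t)\le\lambda t+\lambda T\sum_k\Big(1+\min_{i\in I}\Xi_{i,k}\Big).$$
So the variables $J_k=(2+\gamma+\min_{i\in I}\Xi_{i,k})^+$ satisfy $\sum_kJ_k\ge\gamma n$.

For all $y\ge0$ we have $\Pr(J_k>y)\le e^{-p_0\nu y/4}$. For $y\le4$ this follows from $\Pr(J_k>0)\le(1-p_0)^\nu$. For $y>4$, every $\Xi_{i,k}$ must exceed $y/4$. By Hoeffding's inequality, each does so with probability at most $e^{-c\Lambda y^2}\le e^{-y/4}$, for a constant $c>0$ and large $K$. It follows that $Ee^{p_0\nu J_k/8}\le2$.

Since $m_k\ge T$, the $J_k$ with indices of equal parity are independent. Apply Chernoff's bound to each parity class and sum over $I$. The probability that any such set exists is at most
$$K^\nu\,2^{n+1}e^{-\gamma p_0\nu n/16}.$$
This tends to zero, because $p_0\nu\ge e^{\delta\Lambda/2}\to\infty$ and $p_0n=\Omega(e^{\delta\Lambda/2})$ is much larger than $\ln K$. ∎

*Proof of Theorem 2.* Run the paced strategy with the rate of Lemma 5. A flow that follows one phase for $s$ slots sends at least $\rho s-T-2$ packets in them.

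Suppose first that $t<KT^2$. Then $ue^{-\Lambda}=1$, so each flow starves with probability $o(1)$. A flow drops nothing after starving. Wald's identity, applied at the earlier of its starvation time and $t$, bounds its expected number of drops by $\varepsilon\lambda t+T+2$. Each output is the same deterministic function of its own input, so the posterior of $\Pi$ is uniform on the consistent permutations. The $k$ flows that never starve have identical outputs, which leaves at least $k!$ such permutations. Hence $\mathcal A^\psi(t)\ge(1-o(1))\ell$.

Suppose next that $t\ge KT^2$. All outputs are identical and do not depend on $\Pi$, so anonymity is perfect. By Lemma 5, the expected number of phases is $1+o(u)$. The expected number of drops per flow is thus at most $\varepsilon\lambda t+(T+2)(1+o(u))$.

In both cases the loss is at most $(1+2\delta)\varepsilon^*$ for large $K$, which settles $\alpha>1$. For $\alpha\le1$, use this strategy with probability $\alpha/(1+2\delta)$, and otherwise forward all packets on arrival. Revealing this choice to Eve can only lower the entropy. Letting $\delta\to0$ gives the lower bound.

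For the converse, take any strategy with loss at most $\alpha\varepsilon^*$, and define
$$F_j=\frac{(\lambda t-D_j(t))^+}{\varepsilon^*\lambda t}.$$
At most $T$ packets of each flow are waiting at time $t$, and $E|A_i(t)-\lambda t|\le\sqrt t$. Therefore
$$\frac1K\sum_jEF_j\le\alpha+\frac{T+\sqrt t}{\varepsilon^*\lambda t}=\alpha+o(1).$$

Let $1/\delta$ be a large integer, and apply Lemma 6 with $a=\delta,2\delta,\dots,1-\delta$. With probability $1-o(1)$, every $D_j$ can be fed by at most $e^{(F_j+2\delta)\ell}$ inputs. For $F_j\le1-2\delta$ this follows by rounding $F_j$ up to one of these values of $a$ and using $\Lambda\le\ell$. For larger $F_j$ it is trivial.

Eve can compute this set of inputs, and it contains $\Pi(j)$. Thus $H(\Pi(j)\mid O_t)\le(EF_j+2\delta+o(1))\ell$. Summing over $j$ and letting $\delta\to0$ gives the upper bound. In particular, perfect anonymity is impossible for fixed $\alpha<1$. ∎

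## IV. Conclusions

For many equal-rate Bernoulli flows and a deadline $T\ge(\ln K)^5$, a Mix that neither drops nor adds packets can hide its routing for $(1+o(1))t^*$ slots and no longer. A rule that assigns each packet its delay on arrival attains this lifetime, and a single correlation attack enforces it against every strategy. For much longer sessions, the loss needed for full first-order anonymity grows with the logarithm of the session length until $t=KT^2$, after which it stops growing.

We have not determined the exact lifetime for a fixed deadline. The tradeoff with drops also remains open when $t/T^2$ is only a power of $\ln K$. Unequal rates, correlated traffic and dummy packets are natural next steps.

## Appendix

*Proof of Lemma 1.* Suppose $S_{k-1}\sim\theta$. Then (2) gives $(S_k,\tau_k')$ the same conditional law, given $W_k$, as $(S_{k-1},\tau_k)$. By induction, both pairs have the product law $\theta\otimes p$ for every $k$.

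Let $\varsigma^2=(1-\lambda)/\lambda^2$ be the variance of $p$. Since $n=\Theta(T^2\ell)$, we have $2\pi^2\varsigma^2n/L^2=r+o(1)$. Put $f=\ln\theta$ and $\Delta(s)=\min\{s+1,T+1-s\}$. Direct differentiation gives
$$f''+\tfrac12f'^2=-\frac{2\pi^2}{L^2},\qquad |f^{(a)}|=O(\Delta^{-a})\quad(a=1,2,3).\tag{7}$$
Since $\theta=\Theta(\Delta^2/L^3)$, under $\theta$ we have
$$E\Delta^{-2}=O(T^{-2}),\qquad E\Delta^{-3}=O(T^{-3}\ln T),\qquad E\Delta^{-4}=O(T^{-3}).\tag{8}$$
In particular, $nE\Delta^{-3}\to0$. Also $f+\ln L$ is tight under $\theta$, so $f(S_n)-f(S_0)=O_P(1)$.

Fix a small constant $c>0$. By Markov's inequality for third moments, with probability $1-O(nE\Delta^{-3})$ we have
$$\tau_k\le\tfrac c2\Delta(S_{k-1})\quad\text{and}\quad\tau'_k\le\tfrac c2\Delta(S_k)\qquad\text{for all }k\le n.$$
Since $\Delta(S_k)\le\Delta(S_{k-1})+\tau_k+\tau'_k$, all the events
$$\mathcal E_k=\{\max(\tau_k,\tau'_k)\le c\Delta(S_{k-1})\},\qquad k\le n,$$
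hold simultaneously with probability $1-o(1)$.

*Expansion of $\iota$.* Below, $\Delta$ and the derivatives of $f$ are evaluated at $s\in\{0,\dots,T\}$. For every integer $z$,
$$\frac{\theta(s+z)}{\theta(s)}=1+f'z+\tfrac12(f''+f'^2)z^2+O(|z|^3/\Delta^3).\tag{9}$$
For $|z|\le\Delta$ this is Taylor's formula with $|\theta'''|=O(L^{-4})$. For $|z|>\Delta$, the left side and each explicit term are $O(z^2/\Delta^2)$.

Let $i\ge1$ and $y=i-1/\lambda$. Averaging (9) over $z=\tau-i$, with $\tau\sim p$, gives
$$\frac{\xi(s-i)}{\theta(s)}=1-f'y+\tfrac12(f''+f'^2)(y^2+\varsigma^2)+O(i^3/\Delta^3).\tag{10}$$
For $i\le c\Delta$ we may take logarithms. By (7),
$$\ln\frac{\theta(s)}{\xi(s-i)}=f'y-\tfrac12f''\,(y^2-\varsigma^2)+\frac{2\pi^2\varsigma^2}{L^2}+O(i^3/\Delta^3).$$

Sum this identity over $(s,i)=(S_{k-1},\tau_k)$, $k\le n$. The left side sums to $\iota-f(S_n)+f(S_0)$. By (8), the remainders sum to $o_P(1)$, and the terms containing $f''$ form a martingale of variance $O(nT^{-3})=o(1)$. Thus
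$$\iota=r+N+O_P(1),\qquad N=\sum_{k=1}^nf'(S_{k-1})(\tau_k-1/\lambda).\tag{11}$$
The sum $N$ is a martingale. The absolute third moments of its increments sum to $O(nE\Delta^{-3})=o(1)$, and their conditional variances sum to
$$V=\varsigma^2\sum_{k=1}^nf'(S_{k-1})^2.$$

*Concentration of $V$.* Let $\zeta_k=(f(S_k)-f(S_{k-1}))\mathbf 1_{\mathcal E_k}$. Given the past, with $S_{k-1}=s$, the pair $(\tau_k,\tau'_k)$ equals $(i,i')$ with probability $p(i)p(i')\theta(s+z)/\xi(s-i)$, where $z=i'-i$. For $\max(i,i')\le c\Delta$, equations (7), (9) and (10) give
$$\frac{\theta(s+z)}{\xi(s-i)}=1+f'\cdot(i'-1/\lambda)+O\Big(\frac{(i+i')^2}{\Delta^2}\Big),$$
$$f(s+z)-f(s)=f'z+\tfrac12f''z^2+O\Big(\frac{|z|^3}{\Delta^3}\Big).$$

Multiply these expansions and sum against $p(i)p(i')$. Extending the sum of the polynomial terms to all pairs $(i,i')$ costs $O(\Delta^{-3})$. Under $p\otimes p$, the variables $z$, $z^2$ and $z(i'-1/\lambda)$ have means $0$, $2\varsigma^2$ and $\varsigma^2$. Hence
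$$E[\zeta_k\mid\text{past}]=\varsigma^2(f''+f'^2)+O(\Delta^{-3})=\tfrac12\varsigma^2f'^2-\frac{2\pi^2\varsigma^2}{L^2}+O(\Delta^{-3}).$$

The same expansions give $E\zeta_k^2=O(E\Delta^{-2})=O(T^{-2})$, so the martingale part of $\sum_k\zeta_k$ is $O_P(\sqrt\ell)$. On the other hand, with probability $1-o(1)$ this sum equals $f(S_n)-f(S_0)=O_P(1)$. Therefore $V=2r+O_P(\sqrt\ell)$. The martingale central limit theorem, applied to $N/\sqrt{2r}$ in (11), completes the proof. ∎
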